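# Neural Autoregressive Flows Between Arbitrary Densities: Sharp Rates in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2018) proved that a single deep sigmoidal flow (DSF) can carry any positive continuous density to any other, up to an error that vanishes in distribution. We replace this statement with a **total variation** bound that is explicit in the number $n$ of sigmoid units and holds for **every pair of densities** on $\mathbb R^m$. Both densities may vanish, jump or be unbounded, and the map between them need not be regular. For densities on a cube with $s$ derivatives in $L^1$, paired with each other or with a Gaussian, the error is $O(mn^{-s})$. This holds for every $s>0$, with no logarithmic factor. We prove a matching lower bound in both the sampling and the density estimation direction. Thus the number of units needed for error $\varepsilon$ is $\Theta((m/\varepsilon)^{1/s})$ in the worst case.

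## 1. Introduction

A **normalizing flow** is an invertible map whose effect on a density can be computed. It has two main uses. (1) In **density estimation**, it sends data to noise, and the change of variables formula gives a likelihood. (2) In **sampling and variational inference**, it sends noise to a complicated target. In both cases we want the density of the model to be accurate, and we want to know how large a model this requires.

Neural autoregressive flows (NAF; Huang et al., 2018) transform each coordinate by a small network with positive weights. Their universality theorem gives convergence in distribution. That is compatible with densities that stay far apart, and it says nothing about the size of the network.

There are two obstacles to a quantitative theorem. First, rates for flows are usually derived from the smoothness of the exact transport map, and smooth densities do not make this map smooth. If a univariate target behaves like $y^2$ near the origin, the monotone map from a Gaussian has a cube root singularity. If the support of the target has a gap, the map jumps. Second, high order approximation usually relies on cancellation, which positive weights do not provide directly.

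### 1.1 Contributions of this work

We bound the total variation error of one DSF layer by a sum of two terms, one depending only on the input density and one only on the target (Theorem 1). Each term tends to zero for every density, and the constant does not depend on the dimension. In particular, the universality theorem of Huang et al. holds in total variation, without positivity or continuity (Corollary 1).

We then show that the bound is sharp. On $L^1$ smoothness classes of order $s$, the worst-case error has order exactly $\min(1,mn^{-s})$, jointly in $m$ and $n$ (Theorem 2).

## 2. Background

Let $\sigma(x)=1/(1+e^{-x})$. A **transformer** with $n$ units is the increasing diffeomorphism of $\mathbb R$ given by
$$
T_\theta=\sigma^{-1}\circ S_\theta,\qquad S_\theta(x)=\sum_{j=1}^n w_j\,\sigma\Big(\frac{x-b_j}{\tau_j}\Big), \tag{1}
$$
where $\theta=(w_j,b_j,\tau_j)_{j\le n}$, $w_j>0$, $\sum_jw_j=1$ and $\tau_j>0$. A transformer with fewer units can be written in this form by splitting a unit.

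A **DSF** on $\mathbb R^m$ is a map
$$
K(x)_t=T_{\theta_t(x_{1:t-1})}(x_t),\qquad t=1,\dots,m. \tag{2}
$$
The **conditioners** $\theta_t$ are neural networks of arbitrary size. It suffices to use one hidden sigmoid layer, with softmax and exponential outputs for $w$ and $\tau$. In the second part of Corollary 1 we also append one unit with constant parameters. We write $\mathrm{DSF}_n$ for the flows with $n$ units per coordinate.

For densities, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1=\int(p-q)_+$. We use the same notation for random vectors and their laws, and write $T_\#p$ for a pushforward. Our object of study is
$$
\delta_n(X,Y)=\inf_{K\in\mathrm{DSF}_n}\mathrm{TV}(K(X),Y).
$$

Theorem 1 of Huang et al. (2018) assumes that $X$ has a positive continuous density on an open set and that $Y$ has one on $\mathbb R^m$. It concludes that $K_n(X)\to Y$ in distribution for some sequence of flows (2).

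## 3. Smoothness Without Positivity

Fix an integer $r\ge2$ and a number $a>0$. Unless stated otherwise, $C$ denotes a constant depending only on $r$ and $a$. Its value may change from one occurrence to the next, including in exponents.

Each density comes with a domain $\Omega^m$, where $\Omega$ is $\mathbb R$ or $[0,1]$, and is zero outside it. The choice $\Omega=\mathbb R$ is always allowed. The other choice avoids counting a jump at the boundary of the cube as a loss of smoothness. The input and the target may have different domains.

Define
$$
\|g\|_{(t)}=\int_{\Omega^m}\big(|g|+|\partial_t^rg|\big)e^{a|x_t|}\,dx,
$$
$$
\mathcal E_n(p)=\sum_{t=1}^m\ \inf_{g\in C_c^\infty(\mathbb R^m)}\Big\{\|p-g\|_{L^1(\Omega^m)}+n^{-r}\|g\|_{(t)}\Big\}. \tag{3}
$$
Each summand is a Peetre $K$-functional. It measures the roughness of $p$ at scale $1/n$ along one coordinate. The function $g$ may take negative values.

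On the cube we also use the **modulus of smoothness**
$$
\omega_t(p,h)=\sup_{0<u\le h}\int\big|\Delta^r_{ue_t}p(x)\big|\,dx .
$$
Here $\Delta^r_{ue_t}$ is the $r$-th forward difference with step $u$ in coordinate $t$, and the integral runs over those $x$ for which $x$ and $x+rue_t$ both lie in the cube.

**Proposition 1.** (Size of the smoothness functional)

1. For every density, $\mathcal E_n(p)\to0$.
2. For the standard Gaussian, $\mathcal E_n(p)\le Cmn^{-r}$.
3. For every density on $[0,1]^m$, $\mathcal E_n(p)\le C\sum_t\big(\omega_t(p,1/n)+n^{-r}\big)$.

These facts are standard. Appendix A includes a proof.

## 4. NAFs Approximate Densities at a Sharp Rate

The derivative of $S_\theta$ is a combination of the densities $\varphi_{b,\tau}(x)=\tau^{-1}\sigma'((x-b)/\tau)$. We call these **units** as well, and call a finite nonnegative combination of them a **mixture**. A mixture is **$L$-interior** to an interval $I$ if all its units satisfy $b\in I$ and $\tau\le\operatorname{dist}(b,\partial I)/L$. For large $L$, little of its mass leaks out of $I$.

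The upper bound has three stages. (1) We approximate a nonnegative function from below by an increasing sequence of splines. The increments are nonnegative, so positive weights suffice for each of them. Fine increments need only low relative accuracy, which avoids a logarithmic loss. (2) We cut the input and the target into matching pieces on which both densities are nearly constant. The transport map is regular on each piece. We then divide the units among the pieces so that the leakage between them is as small as the approximation error. (3) We apply the univariate result to conditional densities.

**Proposition 2.** (Positive weights give the full order, with little leakage) Let $f\ge0$ be $C^r$ on $[0,1]$ and let $k\ge1$. There is a mixture $M$ of at most $Ck$ units, $k^{1/8}$-interior to $[0,1]$, such that $\int_{\mathbb R}M=\int_0^1f$ and
$$
\|M-f\mathbf 1_{[0,1]}\|_{L^1(\mathbb R)}\le Ck^{-r}\int_0^1\big(|f|+|f^{(r)}|\big).
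$$

**Proposition 3.** (One transformer carries any univariate density to any other) For all univariate densities $p,q$ and all $n\ge1$, transformers with $n$ units satisfy
$$
\inf_\theta\mathrm{TV}\big((T_\theta)_\#p,\,q\big)\le C\big(\mathcal E_n(p)+\mathcal E_n(q)\big).
$$

**Theorem 1.** (One DSF carries any density to any other) Let $X$ and $Y$ be random vectors in $\mathbb R^m$ with arbitrary densities $p$ and $q$. For every $n\ge1$,
$$
\delta_n(X,Y)\le C\big(\mathcal E_n(p)+\mathcal E_n(q)\big),
$$
where $C$ depends only on $r$ and $a$.

**Corollary 1.** (Universality in total variation and in likelihood) If $X$ and $Y$ have densities, there are $K_n\in\mathrm{DSF}_n$ with $\mathrm{TV}(K_n(X),Y)\to0$. If $Y$ is standard Gaussian and $\int p\,(|x|^2+\log_+p)<\infty$, one can also arrange that $\mathrm{KL}(K_n(X)\,\|\,Y)\to0$.

To state the sharp rate, fix $s>0$ and take $r=\lfloor s\rfloor+2$ and $a=1$. Let $\mathcal B^s_A$ be the set of densities on $[0,1]^m$ with $\omega_t(p,h)\le Ah^s$ for all $t$ and all $0<h\le1$. This is a Nikol'skii class. Every density of Hölder or Sobolev order $s$ on the cube belongs to it for some $A$. For $s=1$, so does every density of bounded variation. No upper or lower bound on the density is imposed.

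**Theorem 2.** (The rate is sharp in both directions) There are positive constants $C_s,c_s,A_s$, depending only on $s$, such that the following hold for all $m,n\ge1$.

1. If each of $X$ and $Y$ is either standard Gaussian or has a density in $\mathcal B_A^s$, then
$$\delta_n(X,Y)\le C_s(1+A)\min(1,mn^{-s}).$$
2. Let $Z$ be standard Gaussian. There is a random vector $W$ with a $C^\infty$ density in $\mathcal B^s_{A_s}$ such that
$$\min\big(\delta_n(Z,W),\,\delta_n(W,Z)\big)\ge c_s\min(1,mn^{-s}).$$
This remains true if the conditioners are arbitrary measurable functions.

Appendices B–D prove Propositions 2 and 3, Theorem 1 and Corollary 1. Appendix E proves Theorem 2.

## 5. Related work

The **universality** theorem of Huang et al. (2018) has been extended in several ways. Teshima et al. (2020) and Ishikawa et al. (2023) show that stacks of DSF layers and affine maps approximate diffeomorphisms uniformly on compact sets. The latter also obtain universality in total variation for architectures that approximate derivatives. Koehler et al. (2021) prove Wasserstein universality for three affine couplings, and Álvarez-López et al. (2026) give criteria for total variation universality of neural ODEs. These results give no rate for a DSF layer.

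**Rates for transport maps** are available when the map is regular. Zech and Marzouk (2022) treat triangular maps between positive analytic densities on a cube. Baptista et al. (2023) give a general framework that combines regularity of the map with stability of the pushforward. Geshkovski and Ruiz-Balet (2026) bound the number of switches a neural ODE needs to approximate a Sobolev diffeomorphism and its pushforward. To our knowledge, Theorems 1 and 2 give the first sharp rate for the architecture (2), and they allow both densities to vanish.

When $Y$ has independent logistic coordinates, the conditional densities of $K^{-1}(Y)$ are **finite mixtures**. Norets (2010) proves KL approximation of conditional densities by mixtures, which is close to the second part of Corollary 1. Kruijer et al. (2010) obtain high order mixture approximations, with logarithmic factors, under smoothness conditions on the log density. Nguyen et al. (2025) give rates for Sobolev order at most one. For a general $Y$, the density of $Y$ is composed with the approximating map, so mixture bounds do not apply directly.

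Our proofs borrow several ideas. Lemma 1 combines a deconvolution in the manner of Kruijer et al. with the moment matching of Ghosal and van der Vaart (2001). The division of units across scales in Proposition 2 follows the comparison of rational and spline approximation in Petrushev and Popov (1987). One-sided spline approximation is classical; see Hu et al. (1997). Lemma 3 is an adaptive partition in the tradition of Birman and Solomyak (1967) and DeVore (1987). Its treatment of zeros is related to the Glaeser inequalities of Ghisi and Gobbino (2013).

## 6. Conclusion

One DSF layer transports any density to any other in total variation, at a rate controlled by the smoothness of the two densities separately. The rate is sharp on Nikol'skii classes, in both the number of units and the dimension. Our bounds count the units of the transformer. They do not bound the size of the conditioner, and we do not claim sharpness for heavy-tailed densities.

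## References

- Álvarez-López, A., Cheng, J., Zhang, L. and Li, Q. (2026). Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.
- Baptista, R., Hosseini, B., Kovachki, N., Marzouk, Y. and Sagiv, A. (2023). An approximation theory framework for measure-transport sampling algorithms. arXiv:2302.13965.
- Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*.
- DeVore, R. (1987). A note on adaptive approximation. *Approx. Theory Appl.*
- Geshkovski, B. and Ruiz-Balet, D. (2026). Constructive conditional normalizing flows. arXiv:2602.08606.
- Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa*.
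- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*
- Hu, Y., Kopotun, K. and Yu, X. (1997). Constrained approximation in Sobolev spaces. *Canad. J. Math.*
- Huang, C.-W., Krueger, D., Lacoste, A. and Courville, A. (2018). Neural autoregressive flows. *ICML*; arXiv:1804.00779.
- Ishikawa, I., Teshima, T., Tojo, K., Oono, K., Ikeda, M. and Sugiyama, M. (2023). Universal approximation property of invertible neural networks. *JMLR*; arXiv:2204.07415.
- Koehler, F., Mehta, V. and Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*.
- Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Statist.*
- Nguyen, H. D., Nguyen, T., Westerhout, J. and Guo, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.
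- Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. *Ann. Statist.*
- Petrushev, P. and Popov, V. (1987). *Rational Approximation of Real Functions*. Cambridge University Press.
- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M. and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*.
- Zech, J. and Marzouk, Y. (2022). Sparse approximation of triangular transports, Part I. *Constr. Approx.*

## A. The Smoothness Functional

We first record three elementary estimates. If $P$ is the Taylor polynomial of $g$ of degree $r-1$ at a point of an interval $I$, then
$$
\sup_I|g-P|\le|I|^{r-1}\int_I|g^{(r)}|. \tag{4}
$$
Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ also give
$$
\max_{l<r}\sup_{[0,1]}|g^{(l)}|\le C\int_0^1\big(|g|+|g^{(r)}|\big), \tag{5}
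$$
$$
\int_{I^*}|g|\le C\lambda^r\int_I|g|+C|I^*|^r\int_{I^*}|g^{(r)}|\qquad\text{if } I\subset I^*,\ |I^*|=\lambda|I|. \tag{6}
$$
For (6), apply (4) on both intervals and use $\int_{I^*}|P|\le C\lambda^r\int_I|P|$.

*Proof* (Proposition 1). Part 1 follows from the density of $C_c^\infty$ in $L^1$. For part 2, multiply the Gaussian by smooth cutoffs that expand to all of $\mathbb R^m$. The limiting value of $\|\cdot\|_{(t)}$ does not depend on $m$.

For part 3, take $g=0$ if $n<3r$. Otherwise put $h=1/n$ and let $U$ be the mean of $r$ independent uniform variables on $[0,1]$. On the part of the cube where $x_t\le2/3$, define the Steklov mean
$$
g_1(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj\,\mathbb E\,p(x+jhUe_t).
$$
Then $p-g_1=(-1)^r\mathbb E\Delta^r_{hUe_t}p$. Moreover, $\partial_t^r$ of the $j$-th expectation is $(jh/r)^{-r}\Delta^r_{(jh/r)e_t}p$. On this part of the cube we therefore have
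$$\|p-g_1\|_1\le\omega_t(p,h),\qquad \|g_1\|_1\le2^r,\qquad \|\partial_t^rg_1\|_1\le Ch^{-r}\omega_t(p,h).$$

Define $g_2$ on $x_t\ge1/3$ with backward differences, and glue $g_1$ to $g_2$ with a fixed smooth cutoff in $x_t$. By (5), rescaled and applied on each line in direction $e_t$, the result $g$ satisfies
$$\|p-g\|_1+h^r\|g\|_{(t)}\le C\big(\omega_t(p,h)+h^r\big).$$
Finally, dilating about the centre of the cube and mollifying approximates $g$ in $\|\cdot\|_{(t)}$ by smooth functions. ∎

## B. Lemmas: Approximation with Positive Weights

In Lemmas 1 and 2, $R\ge2$ is an integer on which the constants may depend.

**Lemma 1.** (Mixtures approximate powers of smooth bumps) Let $G\ge0$ be smooth and supported in a closed interval $D$, with $|D|\le A$ and $\|G\|_{C^R}\le A$. For $0<\tau\le1$, some mixture of at most $C_A\tau^{-2}$ units, with width $\tau$ and centres in $D$, is within $C_A\tau^R$ of $G^R$ in $L^1(\mathbb R)$.

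*Proof.* Constants here may depend on $A$. Put $f=G^R$ and $m_i=\int(-x)^i\sigma'(x)\,dx/i!$, so that $m_0=1$. Choose $c_0=1,c_1,\dots,c_{R-1}$ with
$$\Big(\sum_{l<R} c_lz^l\Big)\Big(\sum_{i<R} m_iz^i\Big)\equiv1\pmod{z^R},$$
and set $f_\tau=\sum_{l<R}c_l\tau^lf^{(l)}$. Taylor's formula gives, in $L^1$,
$$
\tau^lf^{(l)}*\varphi_{0,\tau}=\sum_{i<R-l}m_i\tau^{l+i}f^{(l+i)}+O(\tau^R).
$$
Hence $\|f_\tau*\varphi_{0,\tau}-f\|_1\le C\tau^R$.

We have $|f^{(l)}|\le CG^{R-l}$. So for a large constant $C_1$, $f_\tau\ge0$ wherever $G\ge C_1\tau$, and $|f_\tau|\le C\tau^R$ elsewhere. Replacing $f_\tau$ by its positive part thus costs at most $C\tau^R$.

Cut $D$ into at most $C\tau^{-2}$ intervals of length at most $\tau^2$. On the closure of each, Carathéodory's theorem gives a nonnegative measure with at most $R$ atoms and the same moments of orders $0,\dots,R-1$ as $(f_\tau)_+\,db$. Expand $b\mapsto\varphi_{b,\tau}$ to degree $R-1$ on that interval. The polynomial terms have equal integrals under the two measures. The remainder has $L^1$ norm at most $C(\tau^2)^R\tau^{-R}$. Since $\int(f_\tau)_+\le C$, the total error from this step is at most $C\tau^R$. ∎

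**Lemma 2.** (Mixtures approximate nonnegative polynomials) Let $P$ be a polynomial of degree less than $r$ that is nonnegative on a bounded interval $I$, and let $L\ge1$. Some mixture of at most $CL^3$ units, $L$-interior to $I$, is within $CL^{-R}\int_IP$ of $P\mathbf 1_I$ in $L^1(\mathbb R)$.

*Proof.* Cut $I$ at the real parts of the roots of $P$, and rescale each part to $[0,1]$. Up to a nonnegative constant, $P$ is now a product of factors $|x-u|$ and $(x-u)^2+v^2$ with $u\notin(0,1)$. On $[0,1]$ we have $|x-u|=|u|(1-x)+|1-u|x$. Hence $P$ is a nonnegative combination of the finitely many functions $f=x^i(1-x)^j$ with $i+j<r$, and it suffices to treat these.

Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(\cdot-l)^R=1$. On $(0,1)$ we have $f=\sum_lG_l^R$, where
$$G_l(x)=f(x)^{1/R}\chi\big(\sigma^{-1}(x)-l\big).$$
The support of $G_l$ lies in $\sigma([l-1,l+1])$. The length of this interval and its distance to $\{0,1\}$ are both comparable to $e^{-|l|}$. Also $|G_l^{(d)}|\le Ce^{d|l|}$ for $d\le R$.

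Dilate by $e^{|l|}$ and apply Lemma 1 with $\tau=c/L$, for a small constant $c$. This approximates $G_l^R$ by $CL^2$ units that are $L$-interior to $[0,1]$, with error $Ce^{-|l|}L^{-R}$. Keep the terms with $|l|\le R\log L$. The others have total integral at most $CL^{-R}$. The number of units is at most $CL^2(1+\log L)\le CL^3$. ∎

*Proof* (Proposition 2). Normalize $\int_0^1(|f|+|f^{(r)}|)=1$, and increase $k$ to a power of two, $k=2^d$.

For a dyadic interval $I$, put $e_I=|I|^{r-1}\int_I|f^{(r)}|$. Let $P_I$ be the Taylor polynomial of $f$ of degree $r-1$ at the left endpoint of $I$, minus $3e_I$. By (4),
$$f-4e_I\le P_I\le f-2e_I\quad\text{on }I.$$
If $I'$ is a half of $I$, then $e_{I'}\le e_I/2$ because $r\ge2$. Hence $P_{I'}\ge P_I$ on $I'$.

Let $Q_j=\max(P_I,0)$ on each dyadic $I$ of length $2^{-j}$, and let $Q_{-1}=0$. Then
$$
0\le Q_0\le Q_1\le\dots\le f,\qquad\int_0^1(f-Q_j)\le4\cdot2^{-jr}.
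$$
The increment $Q_j-Q_{j-1}$ is nonnegative and has integral at most $C2^{-jr}$. It has at most $2r$ polynomial pieces on each dyadic interval of length $2^{-j}$.

For $0\le j\le d$, apply Lemma 2 to each piece, with $R=4(r+1)$ and $L=2^{(d-j)/4}$. On the $\lceil k^{1/8}\rceil$ dyadic intervals nearest to either end of $[0,1]$, use $\max(L,k^{1/8})$ instead. The units on the other intervals have width at most $2^{-j}$ and centres at distance at least $k^{1/8}2^{-j}$ from the ends. So the sum $M$ of all these mixtures is $k^{1/8}$-interior to $[0,1]$.

The number of units is at most
$$C\sum_{j\le d}\big(2^j2^{3(d-j)/4}+k^{1/2}\big)\le Ck.$$
The error is at most
$$4k^{-r}+C\sum_{j\le d}2^{-(d-j)(r+1)}2^{-jr}\le Ck^{-r}.$$
Rescaling $M$ to have integral $\int_0^1 f$ at most doubles the error. If $M=0$, the same is true of replacing it by one sufficiently narrow unit at $1/2$ with that integral. ∎

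## C. Lemma: Partition into Flat Intervals

Put
$$\gamma=\frac1{r+1},\qquad\alpha=\frac1{2r+1},$$
so that $\gamma<2\alpha<1$. For a smooth function $g$ and an interval $I$, write
$$
\mu(I)=\int_I|g|,\qquad E(I)=|I|^r\int_I|g^{(r)}|,\qquad\operatorname{cost}(I)=\Big(\frac{\mu(I)^2}{|I|}\Big)^\alpha .
$$
Call $I$ **flat** if $0<\sup_I|g|\le2\inf_I|g|$ and $E(I)\le\mu(I)$. Every subinterval $I'$ of a flat interval satisfies
$$
E(I')\le(|I'|/|I|)^r\mu(I)\le2\mu(I'). \tag{7}
$$

We use Kolmogorov's inequality for the uncentred Hardy–Littlewood maximal function $\mathcal M$: if $|U|=1$ and $0<\beta<1$, then $\int_U(\mathcal Mh)^\beta\le C_\beta\|h\|_1^\beta$.

**Lemma 3.** (A smooth function has a cheap flat partition) Let $U$ be an interval of length one, and let $B_U=\int_U(|g|+|g^{(r)}|)$. There are countably many disjoint open flat intervals $I\subset U$ that cover $U\cap\{g\ne0\}$ up to a null set and satisfy
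$$
\sum_I\operatorname{cost}(I)\le CB_U^{2\alpha},\qquad\sum_I\mu(I)^\gamma\le CB_U^\gamma .
$$

*Proof.* Let $D$ be a large integer, depending only on $r$, and put $c=D^{-r}/100$. Build a tree with root $U$. Discard intervals with $\mu=0$, keep flat intervals as leaves, and cut every other interval into $D$ equal children. All sufficiently short intervals around a point where $g\ne0$ are flat, so the leaves give the required cover. Call a non-flat node **tame** if $E\le c\mu$, and **rough** otherwise.

*Claim: a tame node has a flat child, and its non-flat children together cost at most half as much as it does.*

Rescale so that the node is $[0,1]$ and has $\mu=1$. By (4), $\|g-P\|_\infty\le c$ for a polynomial $P$ of degree less than $r$. Thus $\|P\|_\infty\ge1/2$ and $\|g\|_\infty\le C_1$, with $C_1$ independent of $D$.

Consider a child $I'$ at distance at least $10r/D$ from the real part of every root of $P$. Factoring $P$ shows that on $I'$,
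$$|P'/P|\le D/10,\qquad |P|\ge D^{-r}\|P\|_\infty\ge50c .$$
So $|g|$ varies by a factor less than $2$ on $I'$, and $E(I')\le cD^{-r}\le49c/D\le\mu(I')$. Hence $I'$ is flat. There are at most $r(20r+2)$ other children, each of cost at most $(C_1^2/D)^\alpha$. The claim follows for large $D$.

Now let $H=\mathcal M(g^{(r)}\mathbf 1_U)$. If $I'$ is a child of a rough node $I$, then $\mu(I')\le E(I)/c\le C|I|^{r+1}\inf_IH$. Therefore
$$\operatorname{cost}(I')\le C|I|\inf_IH^{2\alpha}.$$
If $I'$ is a leaf, charge this cost to $I'$. If $I'$ is tame, charge it to one of its flat children. Each leaf is charged at most once, by at most $C$ times the integral of $H^{2\alpha}$ over it. By Kolmogorov's inequality, the leaves and tame nodes with rough parents cost at most $CB_U^{2\alpha}$ in total. The root costs at most $B_U^{2\alpha}$.

Every other tame node descends from one of these through a chain of tame nodes. By the claim, the total cost of tame nodes is at most $CB_U^{2\alpha}$. A child costs at most $D^\alpha$ times its parent, so the same bound holds for the leaves with tame parents. This proves the first inequality.

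For the second, write $\mu(I)^\gamma=\operatorname{cost}(I)^{\gamma/(2\alpha)}|I|^{\gamma/2}$ and apply Hölder's inequality, noting that $\gamma/(2\alpha)+\gamma/2=1$. ∎

## D. Proof of the Upper Bound

### D.1 One dimension

*Proof* (Proposition 3).

**Step 1: Reduction.** Let $g_1,g_2$ be competitors in (3) for $p,q$, set to zero outside the respective domains. All derivatives below are taken inside the domains and extended by zero.

If $\|p-g_1\|_1$ or $\|q-g_2\|_1$ is at least $1/2$, the bound in terms of these competitors is trivial. Otherwise $\|g_1\|_1\ge1/2$, and $|g_1|/\|g_1\|_1$ is within $2\|p-g_1\|_1$ of $p$. The same holds for $q$. Since bijections preserve total variation, we may assume
$$p=|g_1|,\qquad q=|g_2|.$$

Put $B=\|g_1\|_{(1)}+\|g_2\|_{(1)}\ge2$ and $\eta=Bn^{-r-1}$, so that $(B/\eta)^\gamma=n$. We will build a transformer with at most $C_0n$ units and error at most $Cn\eta=CBn^{-r}$. Replacing $n$ by $\lfloor n/C_0\rfloor$ then proves the proposition. The case $n<C_0$ is trivial because $B\ge2$.

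**Step 2: Matching pieces.** Apply Lemma 3 to $g_1$ and $g_2$ on every interval $U=[z,z+1]$, $z\in\mathbb Z$, in their domains. There $B_U\le CBe^{-a|z|}$. We obtain families $\mathcal I$ and $\mathcal J$ of flat intervals.

Let $F,G$ be the distribution functions of $p,q$. The intervals $F(I)$, $I\in\mathcal I$, partition $(0,1)$ up to a null set, and so do the $G(J)$, $J\in\mathcal J$. Each nonempty intersection $F(I)\cap G(J)$ shares its left endpoint with $F(I)$ or $G(J)$. Each interval plays this role at most once. Hence
$$
\sum_{I,J}|F(I)\cap G(J)|^\gamma\le\sum_I|F(I)|^\gamma+\sum_J|G(J)|^\gamma\le CB^\gamma .
$$

Discard the intersections shorter than $\eta$. Their total length is at most $C\eta^{1-\gamma}B^\gamma=Cn\eta$. If none remain, we are done. Otherwise number the rest from left to right, and let $\mu_1,\dots,\mu_N\ge\eta$ be their lengths. Then
$$
N\le\sum_i(\mu_i/\eta)^\gamma\le Cn. \tag{8}
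$$
The $i$-th intersection equals $F(I_i)=G(J_i)$, where $I_i$ and $J_i$ are open subintervals of members of $\mathcal I$ and $\mathcal J$.

Put $V_i=\sigma(J_i)$ and $v_i=|V_i|$, and let $\tilde q=\sigma_\#q$. On $I_i$, the map $S=\sigma\circ G^{-1}\circ F$ is a diffeomorphism onto $V_i$, and $p=\tilde q(S)S'$.

To bound its derivatives, rescale $I_i,J_i,V_i$ to $[0,1]$ and their masses to one. By flatness and (7), the rescaled $p$ and $q$ lie between $1/2$ and $2$, and their $r$-th derivatives have $L^1$ norm at most $2$. By (5), their lower derivatives are bounded. Since $|J_i|\le1$, $|\sigma''|\le\sigma'$ and $|\sigma^{(l)}|\le C_l\sigma'$, the rescaled $\sigma$ has derivative in $[1/e,e]$ and bounded derivatives up to order $r+1$. So the rescaled $\tilde q$ obeys the same kind of bounds as $q$.

Differentiating $S'=p/\tilde q(S)$ in the rescaled variables now shows that $S',\dots,S^{(r)}$ and $1/S'$ are bounded, and that
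$$|S^{(r+1)}|\le C\big(1+|p^{(r)}|+|\tilde q^{(r)}(S)|\big).$$
The right side has bounded integral, so Proposition 2 applies to $S'$ with a uniform constant.

In the original variables we have shown two things. First,
$$
C^{-1}\mu_i/v_i\le\tilde q\le C\mu_i/v_i,\qquad|\tilde q'|\le C\mu_i/v_i^2\qquad\text{on }V_i. \tag{9}
$$
Second, for any $k_i\ge1$ there is a mixture $M_i$ of at most $Ck_i$ units, $k_i^{1/8}$-interior to $I_i$, with
$$
\int M_i=v_i,\qquad\|M_i-S'\mathbf 1_{I_i}\|_1\le Cv_ik_i^{-r}. \tag{10}
$$

**Step 3: Dividing the units.** For $i\ne j$, put $\lambda_{ij}=1+\operatorname{dist}(I_i,I_j)/|I_i|$. We construct numbers $k_i\ge1$ such that
$$
\sum_ik_i\le Cn,\qquad\mu_i\le\eta k_i^{r+1}, \tag{11}
$$
$$
|i-j|\le C(k_i\lambda_{ij})^C, \tag{12}
$$
$$
v_i\mu_j/v_j\le C\eta\,(k_i|i-j|)^C. \tag{13}
$$
Inequality (12) limits how many pieces lie near $I_i$. Inequality (13) limits the effect that leakage from $I_i$ can have on each of them.

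For (12) we use the damped maximal function
$$
H(x)=\sup_{I\ni x}\frac{1}{|I|(1+|I|)^{2(r+1)}}\int_I|g_1^{(r)}|,
$$
where the supremum is over all bounded intervals. Let $x\in[z,z+1]$ with $z\neq0$. Intervals longer than $|z|/2$ contribute at most $CB|z|^{-2(r+1)}$. The others lie in $\{|x'|\ge|z|/2-1\}$, where $g_1^{(r)}$ has $L^1$ norm at most $CBe^{-a|z|/2}$. Kolmogorov's inequality gives $\int_z^{z+1}H^\gamma\le CB^\gamma(1+|z|)^{-2}$, and it gives this directly for $z=0$. Hence $\int_{\mathbb R} H^\gamma\le CB^\gamma$.

For (13), consider $J\in\mathcal J$ with $J\subset[z,z+1]$ and $q$-mass $\nu(J)\ge\eta$. Put
$$
\beta_J=e^{a\gamma|z|/2}\Big[1+\Big(\frac{\nu(J)^2}{n\eta^2|J|}\Big)^\alpha\Big].
$$
By Lemma 3, there are at most $Cne^{-a\gamma|z|}$ such intervals in $[z,z+1]$. Since $(n\eta^2)^\alpha=B^{2\alpha}/n$, the second terms in their brackets sum to at most $Cne^{-2a\alpha|z|}$. Hence $\sum_J\beta_J\le Cn$. Also,
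$$
\sup_{\sigma(J)}\tilde q\le Ce^{|z|}\frac{\nu(J)}{|J|}\le Ce^{|z|}\,n\eta\,\frac{\nu(J)^2}{n\eta^2|J|}\le Cn\eta\,\beta_J^C. \tag{14}
$$

The indices $l$ with $J_l\subset J$ form a consecutive block. Set $\beta_l=\beta_J$ at the first and last index of each block, and $\beta_l=0$ elsewhere. Define
$$
k_i=\Big(\frac{\mu_i}{\eta}\Big)^\gamma+\eta^{-\gamma}\int_{I_i}H^\gamma+nv_i+\sum_l\frac{\beta_l}{(1+|i-l|)^2}.
$$
Each of the four terms sums over $i$ to at most $Cn$, by (8), the bounds above and $\sum_iv_i\le1$. The first term gives $k_i\ge1$ and the rest of (11).

To prove (12), let $I^*$ be the smallest closed interval containing $I_i$ and the nearer endpoint of $I_j$. Then $|I^*|=\lambda_{ij}|I_i|\le\lambda_{ij}$. It contains $|i-j|$ of the pieces, each of mass at least $\eta$. The second term of $k_i$ gives $|I_i|^{r+1}\inf_{I_i}H\le\eta k_i^{r+1}$. Since $I^*$ lies in the domain of $p$, (6) yields
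$$
|i-j|\,\eta\le\int_{I^*}|g_1|\le C\lambda_{ij}^r\mu_i+C\lambda_{ij}^{3(r+1)}|I_i|^{r+1}\inf_{I_i}H\le C\eta\,(k_i\lambda_{ij}^3)^{r+1}.
$$

To prove (13), let $J\in\mathcal J$ contain $J_j$. Suppose first that it also contains $J_i$. Then $\tilde q$ varies by a bounded factor on $\sigma(J)$, so $v_i\mu_j/v_j\le C\mu_i\le C\eta k_i^{r+1}$. Otherwise, an end $l$ of the block of $J$ satisfies $|i-l|\le|i-j|$, so $\beta_J\le k_i(1+|i-j|)^2$. Now (13) follows from (14) and $v_i\le k_i/n$.

**Step 4: Assembling the transformer.** Let $\hat S(x)$ be $\sum_i\int_{-\infty}^xM_i$ plus a nondecreasing step function that vanishes near $-\infty$. The step function jumps by $\inf V_i-\sup V_{i-1}$ at the left endpoint of $I_i$, with the convention $\sup V_0=0$. It also jumps by $1-\sup V_N$ at the right endpoint of $I_N$.

Replace each nonzero jump by a sigmoid of width $\tau$, and call the result $\hat S_\tau$. Its weights sum to one. By (8) and (11), $T=\sigma^{-1}\circ\hat S_\tau$ is a transformer with at most $C_0n$ units. Its error is
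$$
\mathrm{TV}(T_\#p,q)=\int\big(p-\tilde q(\hat S_\tau)\hat S_\tau'\big)_+ .
$$

Let $i\ne j$, and consider the half-line that starts at the endpoint of $I_j$ nearer to $I_i$ and contains $I_j$. Since $M_i$ is $k_i^{1/8}$-interior to $I_i$ and $\sigma(-x)\le e^{-x}$, its mass on this half-line is at most $v_i\exp(-k_i^{1/8}\lambda_{ij})$. The jumps and the full masses $v_i$ to the left of $I_j$ add up to exactly $\inf V_j$. By (10), both $\sup_{I_j}|\hat S-S|$ and $\int_{I_j}|\hat S'-S'|$ are therefore at most
$$
e_j=Cv_jk_j^{-r}+\sum_{i\ne j}v_i\exp(-k_i^{1/8}\lambda_{ij}).
$$

By (9), the points $x\in I_j$ with $\operatorname{dist}(S(x),\partial V_j)\le e_j$ have $p$-mass at most $C\mu_je_j/v_j$. At the other points of $I_j$ we have $\hat S(x)\in V_j$. There $\tilde q(\hat S_\tau)\hat S_\tau'\to\tilde q(\hat S)\hat S'$ as $\tau\to0$, and
$$
|p-\tilde q(\hat S)\hat S'|\le C\frac{\mu_j}{v_j^2}\,e_jS'+C\frac{\mu_j}{v_j}\,|\hat S'-S'|.
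$$
The right side integrates over $I_j$ to at most $C\mu_je_j/v_j$. The integrand defining the error is bounded by $p$, so dominated convergence gives
$$
\limsup_{\tau\to0}\mathrm{TV}(T_\#p,q)\le Cn\eta+C\sum_j\mu_jk_j^{-r}+C\sum_{i\ne j}\frac{v_i\mu_j}{v_j}\exp(-k_i^{1/8}\lambda_{ij}).
$$

The first sum is at most $\eta\sum_jk_j\le Cn\eta$, by (11). In the second, put $u=k_i^{1/8}\lambda_{ij}\ge1$, so that $k_i\lambda_{ij}\le u^8$. By (12) and (13), the $(i,j)$ term is at most
$$C\eta\,|i-j|^{-2}u^Ce^{-u}\le C\eta\,|i-j|^{-2}.$$
The second sum is thus at most $CN\eta\le Cn\eta$. Taking $\tau$ small completes the proof. ∎

### D.2 Several dimensions

*Proof* (Theorem 1). We choose the conditioners in order. Suppose the first $t-1$ are chosen. They define a homeomorphism $\Phi$ of $\mathbb R^{t-1}$.

Let $p_u$ be the conditional density of $X_t$ given $X_{1:t-1}=u$, and let $\bar p(u)$ be the density of $X_{1:t-1}$. Let $g$ be a competitor for the $t$-th summand of $\mathcal E_n(p)$. Integrate $g$ over the last $m-t$ coordinates of the domain and divide by $\bar p(u)$. This gives a univariate competitor $g_u$ for $p_u$. Where the conditional is undefined, use a fixed density and $g_u=0$. Put
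$$\xi(u)=\|p_u-g_u\|_{L^1(\Omega)}+n^{-r}\|g_u\|_{(1)}.$$
By Fubini's theorem,
$$
\mathbb E\,\xi(X_{1:t-1})\le\|p-g\|_{L^1(\Omega^m)}+n^{-r}\|g\|_{(t)}. \tag{15}
$$
Define $q_v$ and $\zeta(v)$ in the same way for $Y$, with its own competitor.

The loss $\ell(u,\theta)=\mathrm{TV}((T_\theta)_\#p_u,q_{\Phi(u)})$ is measurable in $u$ and continuous in $\theta$. For continuous $p_u$, continuity in $\theta$ follows from Scheffé's lemma. It extends to every $p_u$ because pushforward by $T_\theta$ is an $L^1$ isometry.

Fix $\varepsilon>0$ and enumerate a countable dense set of parameters. By Proposition 3, there is a first element $\theta^*(u)$ of this set with
$$\ell(u,\theta^*(u))\le C\big(\xi(u)+\zeta(\Phi(u))\big)+\varepsilon.$$
The function $\theta^*$ is measurable.

Networks with one hidden sigmoid layer approximate continuous functions uniformly on compact sets (Cybenko, 1989). Apply this and Lusin's theorem to the coordinates $(\log w_j,b_j,\log\tau_j)$ of $\theta^*$. We obtain network conditioners that converge to $\theta^*$ almost surely under the law of $X_{1:t-1}$. By dominated convergence, one of them, $\theta_t$, satisfies
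$$\mathbb E\,\big|\ell(X_{1:t-1},\theta_t(X_{1:t-1}))-\ell(X_{1:t-1},\theta^*(X_{1:t-1}))\big|\le\varepsilon.$$

Let $P$ and $Q$ be the laws of $\Phi(X_{1:t-1})$ and $Y_{1:t-1}$, and let $P\wedge Q$ be their common part. Couple these vectors maximally. Where they agree, couple the next coordinates maximally. This gives
$$
\mathrm{TV}(K(X)_{1:t},Y_{1:t})\le\mathrm{TV}(P,Q)+\int\ell\big(\Phi^{-1}(v),\theta_t(\Phi^{-1}(v))\big)\,d(P\wedge Q)(v).
$$
Since $P\wedge Q$ is dominated by both $P$ and $Q$, the integral is at most
$$C\,\mathbb E\xi(X_{1:t-1})+C\,\mathbb E\zeta(Y_{1:t-1})+2\varepsilon.$$
Sum over $t$ and use (15) and its analogue for $Y$. Then optimize over the competitors and let $\varepsilon\to0$. The constant is that of Proposition 3, so it does not depend on $m$. ∎

*Proof* (Corollary 1). The first assertion follows from Theorem 1 and Proposition 1.

For the second, take a flow with total variation error at most $\varepsilon\le1/2$, and write $S_t=\sigma(K(x)_t)$. The density of $K^{-1}(Y)$ is $\prod_t\psi(S_t)\,\partial_tS_t$. Here $\psi$ is the density of the sigmoid of a standard Gaussian, which is bounded and Lipschitz.

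Replace each $S_t$ by $(1-\varepsilon)S_t+\varepsilon\sigma(x_t)$. This adds one unit and changes each conditional density by at most $C\varepsilon$ in $L^1$. The new model density $\hat p$ therefore satisfies $\|p-\hat p\|_1\le Cm\varepsilon$. The new $S_t$ satisfies
$$|\sigma^{-1}(S_t)|\le|x_t|+\log(2/\varepsilon),\qquad\partial_tS_t\ge\varepsilon\sigma'(x_t).$$
Hence $-\log\hat p\le C(|x|^2+m\log^2(1/\varepsilon))$. Using $u\log u\le(u-1)(1+\log u)$ for $u\ge1$, we get
$$
\mathrm{KL}(p\,\|\,\hat p)\le\int(p-\hat p)_+\big(1+\log_+p+C|x|^2+Cm\log^2(1/\varepsilon)\big).
$$
This tends to zero with $\varepsilon$, because $(p-\hat p)_+\le p$ and $\int(p-\hat p)_+\le Cm\varepsilon$. Finally, the KL divergence is invariant under the flow. ∎

## E. Proof of Sharpness

*Proof* (Theorem 2). Part 1 follows from Theorem 1, Proposition 1 and $\delta_n\le1$. We prove part 2. Constants depend only on $s$.

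**The density.** Let $N=\max(N_0,5n)$, where $N_0$ is a large constant, and put $\kappa=N^{-s-1}/3$. Cut $[0,1/2]$ into $N$ equal blocks, and each block into five equal cells. On the first, third and fifth cell of each block, place a rescaled copy of a fixed smooth nonnegative bump, with mass $\kappa$. Place the remaining mass $1-N^{-s}$ in one such bump on $[1/2,1]$. The resulting density $f$ satisfies
$$\omega_1(f,h)\le Ch^r+CN^{-s}\min\big(1,(Nh)^r\big)\le A_sh^s\qquad(0<h\le1).$$
Let $W$ have density $f^{\otimes m}$. Its modulus in each direction equals that of $f$, so it lies in $\mathcal B^s_{A_s}$.

**One dimension.** Let $\phi$ be the standard Gaussian density, and let $T=\sigma^{-1}\circ S$ be a transformer with $n$ units. Let $\rho$ be either $T_\#\phi$ or $(T^{-1})_\#\phi$. We claim that
$$
\int\sqrt{f\rho}\le1-N^{-s}/1200. \tag{16}
$$

Call a block good if the integral of $(\sqrt f-\sqrt\rho)^2$ over it is at most $\kappa/100$. If fewer than $N/2$ blocks are good, then $\int(\sqrt f-\sqrt\rho)^2\ge N\kappa/200$, which is (16). Suppose, for a contradiction, that at least $N/2$ are good.

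In a good block, the even cells have $\rho$-mass at most $0.01\kappa$. By the triangle inequality in $L^2$, the odd cells have $\rho$-mass at least $0.81\kappa$. So the five cells contain interior points $y_1<\dots<y_5$ with
$$
\min\big(\rho(y_1),\rho(y_3),\rho(y_5)\big)\ge81\max\big(\rho(y_2),\rho(y_4)\big). \tag{17}
$$

Let $z=z(y)$ be the Gaussian coordinate, equal to $T^{-1}(y)$ in the first case and $T(y)$ in the second. In the two cases, respectively,
$$
\rho(y)=\frac{\Lambda(y)}{S'(z)}\ \text{ with }\ \Lambda=\phi(z)\sigma'(y),\qquad\qquad\rho(y)=\Lambda(y)S'(y)\ \text{ with }\ \Lambda=\frac{\phi(z)}{\sigma'(z)}.
$$

Every point between the first and last good blocks has $\rho$-mass at least $\kappa$ on each side. The Gaussian tail bound gives $z^2\le2\log(1/\kappa)$ there. Since $z$ is increasing and $|(\log\sigma')'|\le1$, the variation of $\log\Lambda$ over this range is at most $C\log N$. Thus, if $N_0$ is large, there are at least $N/2-2-C\log N\ge N/4$ good blocks on which $\Lambda$ varies by a factor at most $2$.

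By (17), each such block gives three points $x<x'<x''$ with
$$S'(x')\ge40\max\big(S'(x),S'(x'')\big).$$
They are $z(y_1),z(y_2),z(y_3)$ in the first case, and $y_2,y_3,y_4$ in the second. Some centre $b_j$ must lie in $(x,x'')$. Otherwise every unit of $S'$ would be monotone there, which would give $S'(x')\le S'(x)+S'(x'')$. Different blocks give disjoint intervals, so $n\ge N/4$. This contradicts $N\ge5n$ and proves (16).

**Several dimensions.** For any measurable conditioners, the successive conditional densities of $K(Z)$ have the form $T_\#\phi$. Those of $K^{-1}(Z)$ have the form $(T^{-1})_\#\phi$. Let $\varrho$ be the joint density of either vector. Integrating from the last coordinate to the first and using (16),
$$
\int\sqrt{f^{\otimes m}\varrho}\le(1-N^{-s}/1200)^m .
$$
Since $\min(u,v)\le\sqrt{uv}$, it follows that
$$\mathrm{TV}(f^{\otimes m},\varrho)\ge1-(1-N^{-s}/1200)^m\ge c_s\min(1,mn^{-s}).$$
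This bounds both $\mathrm{TV}(K(Z),W)$ and $\mathrm{TV}(K(W),Z)=\mathrm{TV}(W,K^{-1}(Z))$ from below. ∎
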